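\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newcommand{\av}[1]{\left\langle #1\right\rangle_T}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fluctuations cannot raise long-run surplus in Cournot games with
unit-elastic demand, quadratic costs and no dominant firm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what a Cournot market loses when it does not settle at its equilibrium.
The price is $1/Q$, costs are quadratic, and each of any number of firms follows
a gradient, rational, boundedly rational, adaptive or local monopolistic rule at
an arbitrary speed. Suppose that no firm holds more than half of the market at
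equilibrium, or that there are two firms with cost ratio at most $9$. We prove
that no trajectory with positive outputs, whether periodic or chaotic, has a
higher long-run average total surplus than the equilibrium. The loss is at least
one eighth of an explicit mean deviation from equilibrium. The result depends on
diseconomies of scale: we give a market with linear costs in which the inequality
is reversed on every trajectory. It also needs a bound on market shares. The bound
$1/2$ is optimal for a wider class of output sequences covered by our proof, and a
sufficiently dominant gradient player admits cycles with arbitrarily large gains.
\end{abstract}

\section{Models}

There are $n\ge2$ producers of one good. Firm $i$ has output $q_i>0$ and cost
$c_iq_i^2$, where $c_i>0$. Write
\[
Q=\sum_iq_i,\qquad y_i=Q-q_i,\qquad s_i=q_i/Q .
\]
The price is $1/Q$, so firm $i$ earns $\Pi_i=s_i-c_iq_i^2$. Its best response
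$R_i(y)$ to a total rival output $y>0$ is the unique positive root $r$ of
\begin{equation}\label{eq:foc}
y=2c_ir(r+y)^2 .
\end{equation}
We also need the functions
\[
S_i(q)=\frac{q_i+Q}{2+2c_iQ^2},\qquad
G_i(q)=q_i\frac{\partial\Pi_i}{\partial q_i}=s_i(1-s_i)-2c_iq_i^2 .
\]
The five kinds of players are those of Li \cite{Li22}.
\begin{itemize}
\item A \emph{rational} player (R) chooses $q_i(t+1)=R_i(y_i(t+1))$.
\item A \emph{boundedly rational} player (B), as in Puu \cite{Puu}, chooses
$q_i(t+1)=R_i(y_i(t))$.
\item An \emph{adaptive} player (A) chooses
$q_i(t+1)=(1-L_i)q_i(t)+L_iR_i(y_i(t))$, with $0<L_i<1$.
\item A \emph{local monopolistic approximation} (LMA) player (L), as in
\cite{BNS}, chooses $q_i(t+1)=S_i(q(t))$.
\item A \emph{gradient} player (G) chooses $q_i(t+1)=q_i(t)+K_iG_i(q(t))$, with
$K_i>0$.
\end{itemize}

\begin{model}\label{mod}
Each of the $n$ firms is a player of one of these kinds, with its own parameters.
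A \emph{trajectory} is a sequence $q(0),q(1),\dots$ of vectors with positive
entries that obeys all the rules.
\end{model}

The duopolies GR, GB, GL, GA and GG of \cite{Li22} are special cases. The gradient
rule can prescribe a nonpositive output; sequences in which this happens are not
counted as trajectories.

The Nash conditions are $s_i=1/(1+2c_iQ^2)$. The sum of the right sides decreases
from $n$ to $0$ as $Q$ grows, so there is exactly one equilibrium $q^*$. Let $Q^*$
be its total output and $\sigma_i=q_i^*/Q^*$ its market shares. For two firms,
$\sigma_1/\sigma_2=\sqrt{c_2/c_1}$. Up to additive constants, consumer surplus is
$\log Q$ and \emph{total surplus} is
\[
W(q)=\log Q-\sum_ic_iq_i^2 .
\]
We put $W^*=W(q^*)$ and $\av f=\frac1T\sum_{t=0}^{T-1}f(q(t))$.

Following Fisher's study of increasing marginal costs \cite{Fisher}, the papers
\cite{Li22,LiSu,Li21} determine when $q^*$ is locally stable in various cases of
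Model~\ref{mod}. Local conditions do not tell us whether instability is harmful.
The equilibrium is inefficient, so a fluctuating market might do better on
average. Firms can indeed gain from chaos in other Cournot models
\cite{Huang,Nonaka}. In the duopoly of Matsumoto \cite{Matsumoto}, the high-cost
firm prefers chaos and the low-cost firm prefers stability. Cheung, Leonardos and
Piliouras \cite{CLP} prove that gradient ascent can be chaotic under isoelastic
demand. The closest welfare comparisons that we know concern congestion games,
where learning can be chaotic and costly while the average strategy converges to
equilibrium \cite{CFMP,BCFMP}. In our setting average outputs need not converge to
$q^*$, and we know of no earlier surplus bound that covers all trajectories.

Our proof uses only one property of the rules. Call a sequence of positive output
vectors \emph{balanced} if, for each firm $i$, at least one of the three
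\emph{signals}
\begin{equation}\label{eq:signals}
G_i(q),\qquad R_i(y_i)-q_i,\qquad S_i(q)-q_i
\end{equation}
has a time average tending to zero. This is analogous to the gradient equilibrium
condition of online learning \cite{AJT}, whose compatibility with chaos is
discussed in \cite{PGLM}.

\begin{lemma}\label{lem:bal}
For Model~\ref{mod}, every trajectory is bounded and balanced. The relevant signal
of each firm has average $O(1/T)$.
\end{lemma}

\begin{proof}
By \eqref{eq:foc}, $2c_ir^2=ry/(r+y)^2\le1/4$, so $R_i$ is bounded. Moreover,
\[
S_i\le\frac{Q}{1+c_iQ^2}\le\frac1{2\sqrt{c_i}},\qquad
q_i+K_iG_i\le\frac{K_i}4+\frac1{8c_iK_i}.
\]
Hence all outputs are bounded. For a rational player the first two signals vanish
when $t\ge1$. For any other player, $q_i(t+1)-q_i(t)$ is a fixed positive multiple
of one signal, and the sum of these increments telescopes.
\end{proof}

Other rules are balanced for the same reason. Examples are bounded positive
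solutions of the delayed rule $q_i(t+1)=q_i(t)+K_iG_i(q(t-\tau))$, and of the
memory rule $q_i(t+1)=\sum_{k=0}^\tau w_kR_i(y_i(t-k))$ with $\sum_kw_k=1$.

\section{Long-Run Surplus}

We measure the deviation from equilibrium by
\[
\Phi(q)=\frac Q{Q^*}-1-\log\frac Q{Q^*}+\sum_ic_i(q_i-q_i^*)^2 ,
\]
which is positive except at $q^*$.

\begin{theorem}\label{thm:main}
For Model~\ref{mod}, assume one of the following.
\begin{itemize}
\item[(a)] $\sigma_i\le1/2$ for every firm.
\item[(b)] $n=2$ and $1/9\le c_1/c_2\le9$.
\end{itemize}
Then for every trajectory there is a constant $C$ such that
\[
\av W\le W^*-\frac18\av\Phi+\frac CT\qquad\text{for all }T\ge1 .
\]
More generally, every balanced sequence satisfies
$\limsup_{T\to\infty}\av{W+\Phi/8}\le W^*$.
\end{theorem}

In particular, under (a) or (b), every cycle other than the equilibrium has
average surplus strictly below $W^*$. A trajectory can have $\av W\to W^*$ only if
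$\av\Phi\to0$. The speeds $K_i,L_i$ and the initial point are unrestricted, and
$q^*$ need not be stable.

The theorem covers complicated dynamics. For example, Model GR reduces to the map
$f(x)=x+K_1G_1(x,R_2(x))$, which extends continuously by $f(0)=0$. Its second term
is positive below $q_1^*$ and negative above it. For large $K_1$ we therefore have
$f(q_1^*/2)>2q_1^*$ and $f(2q_1^*)<0$. This gives a horseshoe, with positive cycles
of all periods.

To prove the theorem we add to $W$ a combination of the signals and bound the
result pointwise. This is the auxiliary function method for time averages
\cite{TGD}, and it resembles local smoothness arguments for games \cite{RS}. The
work lies in finding weights and estimates that serve all five rules and every $n$.

Measuring output in units of $Q^*$ preserves the form of the model, leaves $\Phi$
unchanged and shifts $W$ by a constant. We may thus assume
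\[
Q^*=1,\qquad q_i^*=\sigma_i,\qquad 2c_i=\frac{1-\sigma_i}{\sigma_i}.
\]
Fix a firm and drop its index, so that $0<q<Q$. Define
\begin{gather*}
u=q-\sigma,\qquad v=Q-1,\qquad b=\sigma(1-2\sigma),\qquad
M(Z)=\sigma+(1-\sigma)Z^2,\\
D=v-\log(1+v),\qquad U=\frac{(1-\sigma)u^2}{2\sigma^2},\qquad \ell=D+U .
\end{gather*}
Then $\Phi=\sum_i\sigma_i\ell_i$. Let $g$ be any one of the rescaled signals
\[
G,\qquad (1+b)(R(y)-q),\qquad (1+\sigma)(S-q),
\]
where $1+b=(1-\sigma)(1+2\sigma)>0$. Each has linear part $-u-bv$ at the
equilibrium, as the formulas below show. We estimate the remainder
\[
\rho=g+u+bv .
\]

\begin{lemma}\label{lem:key}
For each of the three signals and all $0<q<Q$,
\begin{itemize}
\item[(i)] $\rho\le\frac38\ell$ if $\sigma\le\frac12$;
\item[(ii)] $\rho\le\frac35\ell$ if $\frac12<\sigma\le\frac34$;
\item[(iii)] $\rho\ge-10\sigma\ell$ if $\sigma\le\frac1{10}$.
\end{itemize}
\end{lemma}

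The next three subsections prove the lemma. They use the function
$\eps(x)=3x^2/(6+4x)$, which decreases on $(-1,0]$ and increases on $[0,\infty)$.
The derivative of $D-\eps(v)$ is $v^3/((1+v)(3+2v)^2)$, so
\begin{equation}\label{eq:D}
D\ge\eps(v)=\frac{3v^2}{2+4Q}.
\end{equation}

\subsection{Players R, B and A}

For $Z>0$, put
\[
h(Z)=\frac{\sigma Z}{M(Z)}-\sigma+b(Z-1)
=\frac{\sigma(1-\sigma)(Z-1)^2\,[(1-2\sigma)Z-2\sigma]}{M(Z)} .
\]
We first show that
\begin{equation}\label{eq:h}
h(Z)\le\tfrac16\eps(Z-1).
\end{equation}
It suffices that $4\sigma(1-\sigma)[(1-2\sigma)Z-2\sigma](1+2Z)\le M(Z)$, that is,
\[
(1-\sigma)(1-4\sigma)^2Z^2-4\sigma(1-\sigma)(1-6\sigma)Z
+\sigma+8\sigma^2(1-\sigma)\ge0 .
\]
For $\sigma\ge1/6$ no coefficient is negative. For $\sigma<1/6$ the discriminant
is negative, because $4\sigma(1-\sigma)(1-6\sigma)^2\le(1-4\sigma)^2$. This proves
\eqref{eq:h}.

Now let $r=R(y)$, $Z=r+y$ and $w=y-(1-\sigma)=v-u$. Equation \eqref{eq:foc} says
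that $r=\sigma Z/M(Z)$. Since $Z-1=(r-\sigma)+w$, we obtain
\begin{gather}
\rho=(1+b)(r-\sigma)+bw=h(Z),\label{eq:rhoR}\\
w=(Z-1)\left[1+\frac{\sigma((1-\sigma)Z-\sigma)}{M(Z)}\right].\label{eq:w}
\end{gather}
If $\sigma\ge1/2$, then $h\le0$ and there is nothing more to prove. Assume
$\sigma<1/2$.

We compare $\eps(w)$ with $\ell$. The function $\varphi(x)=x\sqrt{3/(6+4x)}$ has a
positive decreasing derivative on $(-1,\infty)$, and
\[
\varphi'(\sigma-1)^2=\frac{3(2+\sigma)^2}{2(1+2\sigma)^3}.
\]
We have $w>\sigma-1$. The number $v'=\max(v,\sigma-1)$ satisfies
$\eps(v')\le\eps(v)$ and $|w-v'|\le|u|$. Hence
$\sqrt{\eps(w)}\le\sqrt D+\varphi'(\sigma-1)|u|$. The Cauchy--Schwarz inequality
and $(1-\sigma)(1+2\sigma)\ge1$ give
\[
\eps(w)\le(1+3\kappa^2)\ell,\qquad \kappa=\frac{\sigma(2+\sigma)}{1+2\sigma}.
\]
Here $\kappa$ increases with $\sigma$. It equals $5/8$ at $\sigma=1/2$ and $7/40$
at $\sigma=1/10$. Therefore
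\begin{equation}\label{eq:ew}
\eps(w)\le\tfrac94\ell\quad(\sigma<\tfrac12),\qquad
\eps(w)\le\tfrac{11}{10}\ell\quad(\sigma\le\tfrac1{10}).
\end{equation}

If $h(Z)>0$, then $Z>2\sigma/(1-2\sigma)>\sigma/(1-\sigma)$. By \eqref{eq:w},
$Z-1$ lies between $0$ and $w$. So \eqref{eq:h} and \eqref{eq:ew} yield
$\rho\le\eps(w)/6\le3\ell/8$, which is (i).

If $\sigma\le1/10$ and $h(Z)<0$, then $y<Z<2\sigma/(1-2\sigma)\le1/4$. Thus
$w<-13/20$ and $\eps(w)>11/30$, and \eqref{eq:ew} gives $\ell>1/3$. Since
$M(Z)\ge\sigma$, we have $-h(Z)\le2\sigma\le6\sigma\ell$, which proves (iii).

\subsection{Player L}

Here $S=\sigma(q+Q)/(M(Q)+\sigma)$. Substitution gives
\[
\rho=\rho_0-mu,
\]
where
\[
\rho_0=jv^2[(1-2\sigma)Q-3\sigma],\qquad m=jv(1+Q),\qquad
j=\frac{\sigma(1-\sigma)}{M(Q)+\sigma}.
\]
By the Cauchy--Schwarz inequality,
\[
\frac1j=\frac2{1-\sigma}+\frac{Q^2}\sigma\ge(\sqrt2+Q)^2
\ge(1+Q)\left(Q+\tfrac95\right).
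\]
Also $(Q+\frac95)^2\ge\frac{10}9(2+4Q)$. Together with \eqref{eq:D}, these give
\[
m^2\le\tfrac3{10}D .
\]
If $\rho_0>0$, then $\rho_0\le h(Q)$. Hence $\rho_0\le D/6$ in all cases.

For $\sigma\le1/2$ we have $u^2\le U$, and so
\[
\rho\le\tfrac16D+\tfrac23m^2+\tfrac38u^2\le\tfrac{11}{30}D+\tfrac38U
\le\tfrac38\ell .
\]
For $1/2<\sigma\le3/4$ we have $\rho_0\le0$ and $u^2\le\frac92U$, and so
\[
\rho\le\sqrt{\tfrac{27}{20}DU}\le\tfrac35\ell .
\]
For $\sigma\le1/10$ we have $u^2\le\frac{20}9\sigma^2U$, and so
$|mu|\le\sigma\ell/2$. In this range $\rho_0<0$ forces $Q<3/8$. Then $j\le1/2$ and
\eqref{eq:D} give $-\rho_0\le\frac32\sigma v^2\le\frac74\sigma D$. Thus
$\rho\ge-3\sigma\ell$.

\subsection{Player G}

Put $d=s-\sigma$, so that $u=Qd+\sigma v$. Expanding $G=s(1-s)-2cq^2$ gives the
identity
\begin{equation}\label{eq:rhoG}
\rho=-(1-2\sigma)dv-d^2-2cu^2 .
\end{equation}
For fixed $Q$ this is a concave quadratic in $d$, namely
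\[
\rho=-\frac{M(Q)}\sigma d^2-[1-2\sigma+2(1-\sigma)Q]\,vd-\sigma(1-\sigma)v^2 .
\]
Maximizing over $d$, we find
\[
\rho\le\frac{\sigma v^2(\alpha+\beta Q)}{4M(Q)},\qquad
\alpha=1-8\sigma+8\sigma^2,\quad\beta=4(1-\sigma)(1-2\sigma).
\]
Since $\alpha\le1$ and $2\sigma\beta=8b(1-\sigma)\le1-\sigma$,
\[
2M(Q)-\sigma(\alpha+\beta Q)(1+2Q)
\ge(1-\sigma)Q^2-\sigma(6-28\sigma+24\sigma^2)Q+\sigma .
\]
The right side is positive for $\sigma\le3/4$. Indeed, $6-28\sigma+24\sigma^2$ is
negative on $[1/3,3/4]$. For $\sigma<1/3$ it is at most $6(1-3\sigma)$, and the
discriminant condition $9\sigma(1-3\sigma)^2<1-\sigma$ holds because its left side
is at most $4/9$. It follows that $\rho\le v^2/(2+4Q)\le D/3$. This proves (i) and
(ii).

For (iii), let $\sigma\le1/10$ and $\xi=u/\sigma$. Then $\xi^2\le\frac{20}9U$,
$2cu^2=2\sigma U$ and $d=\sigma(\xi-v)/Q$. If $Q\ge1/3$, then \eqref{eq:D} gives
$v^2/Q^2\le10D$, and therefore
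\[
dv\le\frac{\sigma\xi^2}{4Q}\le\tfrac34\sigma\xi^2,\qquad
d^2\le\frac{2\sigma^2(\xi^2+v^2)}{Q^2}\le\sigma\left(\tfrac95\xi^2+2D\right).
\]
By \eqref{eq:rhoG}, $-\rho\le\sigma(\frac{23}3U+2D)\le10\sigma\ell$. If $Q<1/3$,
then $D\ge\eps(-2/3)=2/5$. Dropping the term $s(1-s)\ge0$ from $G$, we get
\begin{align*}
-\rho\le2cq^2-u-bv
&=\sigma(1-\sigma)+(1-2\sigma)u+2\sigma U+b(1-Q)\\
&\le\sigma(2+|\xi|+2U)\le\sigma\left(\tfrac94+\tfrac{38}9U\right)\le10\sigma\ell .
\end{align*}
The proof of Lemma~\ref{lem:key} is complete.

\subsection{The whole market}

Restore the indices. Let $H=\sum_i\sigma_i^2$, and define the weights
\[
\lambda_i=\sigma_i-\Lambda,\qquad \Lambda=\frac{\sum_i\sigma_ib_i}{2(1-H)} .
\]
Since $1+\sum_ib_i=2(1-H)$, we have $\sum_i\lambda_ib_i=\Lambda$. Consequently
\[
\sum_i\lambda_i(u_i+b_iv)=\sum_i\sigma_iu_i .
\]
On the other hand, $\log Q=v-D$ and
$c_i(q_i^2-\sigma_i^2)=(1-\sigma_i)u_i+c_iu_i^2$, so
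$W-W^*=\sum_i\sigma_iu_i-\Phi$. For any choice of one signal per firm, this gives
\begin{equation}\label{eq:id}
W-W^*+\sum_i\lambda_ig_i=\sum_i\lambda_i\rho_i-\Phi .
\end{equation}
The weight of a small firm can be negative. This reflects the observation of
Lahiri and Ono \cite{LO} that helping a minor firm can reduce welfare, and it is
why we need the lower bound (iii).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each firm choose a signal whose average tends to zero. We claim that
\begin{equation}\label{eq:each}
\lambda_i\rho_i\le\tfrac78\sigma_i\ell_i\qquad\text{for all }i.
\end{equation}

Assume (a). Then every $b_i\ge0$. Also $b_i\le\frac7{40}(1-\sigma_i)$, because
$80\sigma^2-47\sigma+7$ has no real root. Hence $0\le\Lambda\le7/80$. If
$\lambda_i\ge0$, then $\lambda_i\le\sigma_i$ and Lemma~\ref{lem:key}(i) gives
\eqref{eq:each}. If $\lambda_i<0$, then $\sigma_i<1/10$ and
$|\lambda_i|\le7/80$, and Lemma~\ref{lem:key}(iii) gives \eqref{eq:each}.

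Assume (b), and label the firms so that $1/4\le\sigma_2\le\sigma_1\le3/4$. Now
\[
\Lambda=-\frac{(\sigma_1-\sigma_2)^2}{4\sigma_1\sigma_2}\in[-\tfrac13,0].
\]
Both weights are positive, and
\[
\frac{\lambda_2}{\sigma_2}\le\frac73,\qquad
\frac{\lambda_1}{\sigma_1}=1+\frac1{\sigma_2}\Bigl(1-\frac1{2\sigma_1}\Bigr)^2
\le\frac{13}9 .
\]
Since $\frac73\cdot\frac38=\frac78$ and $\frac{13}9\cdot\frac35<\frac78$, parts
(i) and (ii) of Lemma~\ref{lem:key} give \eqref{eq:each}.

Substituting \eqref{eq:each} into \eqref{eq:id}, we obtain at every positive
output vector
\[
W-W^*+\tfrac18\Phi\le-\sum_i\lambda_ig_i .
\]
The average of the right side tends to zero on a balanced sequence. On a
trajectory it is $O(1/T)$, by Lemma~\ref{lem:bal}.
\end{proof}

When all firms are gradient or rational players, as in Models GR and GG, we can
also say who bears the loss.

\begin{theorem}\label{thm:who}
For Model~\ref{mod}, assume (a) or (b), and let every firm be a gradient or a
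rational player. Then every trajectory satisfies
\[
\av{\frac Q{Q^*}}\le1-\frac1{6n}\av{\Bigl(\frac Q{Q^*}-1\Bigr)^2}+O(1/T).
\]
Hence long-run average output and consumer surplus are at most their equilibrium
values, and the long-run average price is at least its equilibrium value. If the
$c_i$ are equal, long-run average industry profit is at least its equilibrium
value.
\end{theorem}

\begin{proof}
Take $g_i=G_i$ for every firm, so that $\av{g_i}=O(1/T)$. Sum \eqref{eq:rhoG} over
$i$, using $\sum_id_i=0$ and $\sum_iu_i=v$. The Cauchy--Schwarz inequality gives
\begin{align*}
\sum_i\rho_i&=\sum_i\Bigl[2\bigl(\sigma_i-\tfrac1n\bigr)d_iv-d_i^2\Bigr]
-\sum_i2c_iu_i^2\\
&\le\Bigl[H-\frac1n-\Bigl(\sum_i\frac{\sigma_i}{1-\sigma_i}\Bigr)^{-1}\Bigr]v^2 .
\end{align*}
The last bracket is at most $\frac12-\frac1n-\frac12$ under (a), and at most
$\frac18-\frac3{10}$ under (b). In both cases it is at most $-1/(3n)$. As
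$\sum_i\rho_i=\sum_ig_i+2(1-H)v$, we get
\[
v+\frac{v^2}{6n}\le-\frac{\sum_ig_i}{2(1-H)} .
\]
Averaging proves the inequality. The claims on consumer surplus and price follow
from $\log Q\le v$ and $1/Q\ge1-v$. Finally,
\[
2\sum_i\Pi_i=1+\sum_is_i^2+\sum_iG_i\ge1+\frac1n+\sum_iG_i ,
\]
and $1+1/n$ is twice the equilibrium industry profit when the $c_i$ are equal.
\end{proof}

\section{Linear Costs}

The comparison of linear and quadratic costs in \cite{Li22} keeps the coefficients
$c_i$ fixed. We keep the equilibrium fixed instead. Let firm $1$ be a gradient
player and let firms $2,3,4$ be rational. With quadratic costs $c_1=9/2$ and
$c_2=c_3=c_4=7/6$, the equilibrium is $(0.1,0.3,0.3,0.3)$ and
Theorem~\ref{thm:main} applies. The linear costs
\begin{equation}\label{eq:lin}
C_1(q_1)=0.9\,q_1,\qquad C_i(q_i)=0.7\,q_i\quad(i=2,3,4)
\end{equation}
give the same equilibrium and the same marginal costs there. In this section the
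rules and $W$ are formed with the costs \eqref{eq:lin}.

\begin{theorem}\label{thm:lin}
For this market with linear costs and any $K_1>0$, every trajectory satisfies
\[
\av W\ge W^*+\av{(Q-1)^2}-O(1/T).
\]
For $K_1=16$, there is an interval of initial outputs of firm $1$ whose
trajectories converge to cycles of period two. Their long-run average surplus is
strictly above $W^*$.
\end{theorem}

\begin{proof}
From $t=1$ on, each rational firm produces $Q-0.7Q^2$. With $v=Q-1$ and $s=s_1$,
this gives
\[
s=0.1+2.1v,\qquad q_1=s(1+v),\qquad G_1=s(1-s)-0.9q_1=-3sv .
\]
Outputs are positive exactly when $20/21<Q<10/7$. In particular $q_1$ is bounded,
so $\av{G_1}=O(1/T)$. Using $W=\log Q-0.7Q-0.2q_1$ and $v=10sv-21v^2$, we find
\[
W-W^*=-0.12v-D-0.2sv=2.52v^2-D+\tfrac7{15}G_1 .
\]
Since $D\le v^2/Q\le1.05v^2$, the first claim follows.

For $K_1=16$, start the rational firms at their best responses. The dynamics is
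$P(v(t+1))=N(v(t))$, where
\[
P(v)=(0.1+2.1v)(1+v),\qquad N(v)=(0.1+2.1v)(1-47v).
\]
On $I=[-0.013,0.008]$, $P$ is strictly increasing, $N$ is strictly decreasing, and
\[
N(I)=[0.0728832,\,0.1171197]\subset[0.0717549,\,0.1177344]=P(I).
\]
So $P^{-1}\circ N$ is a strictly decreasing map of $I$ into itself, and each orbit
converges to a fixed point or a cycle of period two. The only fixed point is $0$.
It has multiplier $-13/11$ and no other preimage in $I$, so no other orbit
converges to it.
\end{proof}

Thus, with the same players and the same equilibrium, persistent fluctuation of
total output lowers surplus under quadratic costs and raises it under linear costs.

\section{Dominant Firms}

We return to quadratic costs. First we show that, for balanced sequences, the
number $1/2$ in condition (a) cannot be increased.

\begin{proposition}\label{prop:sharp}
For every $\bar\sigma\in(1/2,1)$ there is a market whose largest equilibrium share
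is $\bar\sigma$, together with a balanced periodic sequence whose average surplus
exceeds $W^*$.
\end{proposition}

\begin{proof}
Give firm $1$ the share $\bar\sigma$ and each of $n-1$ other firms the share
$(1-\bar\sigma)/(n-1)$. These shares are realized by
$2c_i=(1-\sigma_i)/\sigma_i$. Use the best response signal for all firms, and let
$\Psi$ denote the left side of \eqref{eq:id}. As $n\to\infty$,
\[
\Lambda\to-\mu,\qquad \mu=\frac{\bar\sigma^2(2\bar\sigma-1)}{2(1-\bar\sigma^2)}>0 .
\]
Consider $\bar q=\eta q^*$ with $0<\eta<1$. At this point $W-W^*\ge\log\eta$ and
$g_1\ge-1$. For $i\ge2$, equation \eqref{eq:foc} gives $R_i/\sigma_i\to1/\eta$.
Hence
\[
\liminf_{n\to\infty}\Psi(\bar q)\ge
\log\eta-\bar\sigma-\mu+\mu(1-\bar\sigma)\Bigl(\frac1\eta-\eta\Bigr).
\]
Fix $\eta$ small, and then $n$ large, so that $\Psi(\bar q)>0$.

By \eqref{eq:rhoR}, each $\rho_i$ vanishes to second order at $q^*$, and by
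\eqref{eq:id} so does $\Psi$. The Jacobian of $-g$ at $q^*$ is
$(\delta_{ij}+b_i)_{i,j}$, with determinant $1+\sum_ib_i=2(1-H)>0$. The implicit
function theorem gives $q_\theta=q^*+O(\theta)$ with
\[
(1-\theta)g(q_\theta)+\theta g(\bar q)=0 .
\]
Take $\theta=1/k$ for a large integer $k$. The sequence that repeats $k-1$ periods
at $q_\theta$ and one period at $\bar q$ is balanced. Its average surplus minus
$W^*$ is
\[
(1-\theta)\Psi(q_\theta)+\theta\Psi(\bar q)=\theta\Psi(\bar q)+O(\theta^2)>0 .
\qedhere
\]
\end{proof}

This sequence need not be a trajectory of Model~\ref{mod}. The next result shows
that some restriction on shares is necessary for trajectories too.

\begin{theorem}\label{thm:dom}
For Model~\ref{mod} with one gradient player and two adaptive players, there are
parameters and trajectories of period five whose average surplus exceeds $W^*$ by
an arbitrarily large amount.
\end{theorem}

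\begin{proof}
Take
\[
c_1=\delta^3/2,\qquad K_1=k/\delta^2,\qquad c_2=c_3=L_2=L_3=1/2,
\]
with $k$ large and fixed and $\delta>0$ small. Write $R=R_2=R_3$. By
\eqref{eq:foc}, $R(1/w)=\tilde R(w)$ for small $w>0$, where $\tilde R$ is the
smooth solution of $r(1+rw)^2=w$ with $\tilde R(0)=0$. We seek a cycle with
\[
q_2(j)=q_3(j)=z_j\quad(0\le j\le4),\qquad q_1(0)=\delta\xi,\qquad
q_1(j)=x_j/\delta\quad(1\le j\le4).
\]
Set $z_5=z_0$ and $x_5=\delta^2\xi$. With $1\le j\le4$, the ten equations are
\begin{align*}
2z_1&=z_0+R(z_0+\delta\xi),&
x_1&=\delta^2\xi+k\Bigl[\frac{2z_0\xi}{(\delta\xi+2z_0)^2}-\delta^4\xi^2\Bigr],\\
2z_{j+1}&=z_j+\tilde R\Bigl(\frac\delta{x_j+\delta z_j}\Bigr),&
x_{j+1}&=x_j+k\Bigl[\frac{2z_jx_j}{(x_j+2\delta z_j)^2}-x_j^2\Bigr].
\end{align*}
They are smooth at $\delta=0$ when the unknowns are positive.

At $\delta=0$ the equations on the left involve only the $z_j$. They reduce to
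$R(z_0)=31z_0$, whose positive solution is $z_0=1/(32\sqrt{31})$. It is
nondegenerate, since $R'(z_0)=465/47\ne31$. The equations on the right become
\[
x_1=\frac{k\xi}{2z_0},\qquad x_{j+1}=F_j(x_j),\qquad x_5=0,
\]
where $F_j(x)=x+k(2z_j/x-x^2)$. For large $k$ we have
$F_j'\le1-3k(2z_j)^{1/3}<0$, so each $F_j$ is a diffeomorphism of $(0,\infty)$ onto
$\mathbb R$. We can therefore solve in turn for positive $x_4,x_3,x_2,x_1,\xi$. The
Jacobian of the system is block triangular and nonsingular, so this positive
solution persists for small $\delta>0$.

As $\delta\to0$, costs on the cycle stay bounded. Total output has order
$1/\delta$ in four periods and order $1$ in the fifth. The average surplus is thus
$\frac45\log(1/\delta)+O(1)$. The equilibrium satisfies
$\delta^3((Q^*)^4-(Q^*)^2)=2$, so
\[
W^*\le\log Q^*=\tfrac34\log(1/\delta)+O(1).
\]
The gain is at least $\frac1{20}\log(1/\delta)-O(1)$.
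\end{proof}

In these markets the equilibrium share of the gradient player tends to $1$. We do
not claim that the cycles are attracting. For trajectories of the five rules, the
largest admissible bound on shares remains open, as does the duopoly with cost
ratio above $9$.

\end{document}
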